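# Almost Optimal Active Clustering When the Pairwise Queries Are Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent clusters $M$ items by adaptively querying pairs and receiving noisy same-cluster answers. An efficient agent concentrates its queries inside clusters, so its choice of pairs reveals the clustering even to an observer who sees no answers. We determine the cost of preventing this. With $K\le M^{1/4}$ equally likely labels and error probability $\delta\le 1/M$, leaving the observer $h$ nats of uncertainty per item takes $\Theta\big(M(K+e^h\ln(1/\delta))\big)$ queries. At high confidence we locate the tradeoff to within one bit per item. For integer $e^h$, we find the exact constant among algorithms that spread their queries over many pairs. Every asymptotically optimal algorithm discloses all but a vanishing fraction of the entropy of the clustering. Nevertheless, for fixed $K$, the observer can be kept from labeling the items better than chance at no first-order cost. The converse rests on a bound, in terms of weighted degrees, on the number of partitions of a graph into well-connected parts.

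## I. Introduction

In clustering with a noisy oracle [1], an agent must recover a hidden partition of $M$ items. It may ask whether two items belong together, and the answer is sometimes wrong. Teo, Karthik, Vinayak and Tan [2] treat this as a fixed-confidence pure exploration problem. They show that an instance $C$ needs about $D^*(C)^{-1}\ln(1/\delta)$ queries as $\delta\to0$, and that the hardest alternatives to $C$ merge two clusters or split one. They approach this bound by tracking an optimal allocation $\lambda^*(C)$ of queries to pairs. Their motivating application is the linkage of patient records.

This application raises a question that, to our knowledge, has not been asked. The allocation $\lambda^*(C)$ depends on $C$: to rule out splits, the agent must keep returning to pairs in the same cluster. Even if the answers are kept secret, the queried pairs are visible to whoever dispatches the tasks or stores the records. *How many queries are needed if the list of queries must not give the clustering away?*

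We measure concealment by the equivocation $h$, the conditional entropy per item of the labels given the queried pairs. The cost turns out to be exponential in $h$. The difficulty is that a query involves two unknown labels. It may reveal that two items belong together while hiding which cluster they share, so the problem does not separate over items.

**Contributions.**

- We show that the optimal expected number of queries is $\Theta\big(M(K+e^h\ln(1/\delta))\big)$. The algorithm needs no knowledge of $K$ or of the noise parameters.
- At high confidence, we give an algorithm that is within a factor of two in queries, and one bit per item in equivocation, of the optimum. It is first-order optimal among algorithms that spread their queries, and for fixed $K$ at both ends of the tradeoff.
- We show that the notion of secrecy matters. Differential privacy costs at least as much as hiding everything, whereas preventing a correlated reconstruction is free to first order.

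**Related Works.** Without concealment, and when repeated queries return the same answer, Mazumdar and Saha [1] and Xia and Huang [3] established the order $M(K+\ln M)$, up to an additive term polynomial in $K$ and $\ln M$. Our algorithms share the seed, search and verify structure of [3]. They use anytime tests against $1/2$, as do Chen, Vinayak and Hassibi [4].

The closest work is on private sequential learning, introduced by Tsitsiklis, Xu and Xu [5] and developed in [6], [7]. There, an observer sees the queries of a binary search but not its answers. Xu, Xu and Yang [7] show that privacy multiplies the cost of the final refinement but not that of the initial search. They also treat noisy answers, and vectors queried one coordinate at a time. Our observer and our use of decoys come from this work, and our tradeoff has a similar shape. Queries that couple two unknowns require a different converse (Remark 1).

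Chang and Bloch [8] study active testing against an eavesdropper who takes measurements of its own. Blocking is classical in record linkage [9], and is combined with dummy records for privacy in [10]. Our counting argument is in the spirit of the contraction method for counting cuts [11].

## II. Problem Setup and Preliminaries

We use the model of [2]. Item $i\in[M]$ has label $c_i$, and $V_a=\{i:c_i=a\}$ is the cluster of label $a$. A query of $(i,j)$ returns a fresh $\mathrm{Ber}(p)$ sample if $c_i=c_j$, and a fresh $\mathrm{Ber}(q)$ sample otherwise. A randomized adaptive algorithm stops after $\tau$ queries and outputs a partition. It is *$\delta$-correct* if, for every partition of $[M]$ and all parameters $q'<1/2<p'$, it stops almost surely and errs with probability at most $\delta$.

**The Observer:** The *log* $X$ is the ordered list of the $\tau$ queried pairs. The observer sees $X$ and knows $K$, $p$, $q$ and the algorithm. It sees neither the answers nor the algorithm's coins. We evaluate cost and concealment with $c$ uniform on $[K]^M$, and define the *equivocation*
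$$h=\frac1M H(c\mid X)\in[0,\ln K].$$
Replacing $c$ by the partition it induces changes $h$ by at most $(K\ln K)/M$.

**Regimes:** Fix $0<q<1/2<p<1$ and put $L=\ln(1/\delta)$. Throughout, $M\to\infty$, and $K$ and $\delta$ may depend on $M$ subject to
$$2\le K\le M^{1/4},\qquad \delta\le 1/M.$$
Statements are for sufficiently large $M$, and implied constants depend only on $(p,q)$. In the *high-confidence regime* we also assume $L/(K\ln M)\to\infty$. This includes the limit $\delta\to0$ of [2] followed by $M\to\infty$.

Let $\mathrm{kl}$ be the binary KL divergence and $d=\mathrm{kl}(p,q)$. The *normalized cost* is
$$x=\frac{2d\,\mathbb E[\tau]}{ML}.$$
We will see that $x=1$ is optimal at high confidence when nothing is concealed.

An algorithm is *diffuse* if, for some positive $\omega=o(1/\ln K)$, the expected number of items lying in a pair queried more than $\omega L$ times is at most $\omega M$.

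**Notation:** Let $N_{ij}$ be the number of queries of $(i,j)$, which is a function of $X$. Given nonnegative weights $w$ on pairs, $w(S,T)$ is the total weight between disjoint sets $S$ and $T$, and $\deg(i)$ is the total weight at $i$. A set $S$ is *pure* if it is nonempty and lies in one cluster $V_a$. We then write
$$\kappa_c(S)=w(S,V_a\setminus S).$$
The log-likelihood ratio of one answer is at most $\ell=\max\{\ln\frac pq,\ln\frac{1-q}{1-p}\}$ in absolute value.

We use two standard inequalities. For $n$ independent variables with ranges of length $B$, some centered partial sum reaches $z$ with probability at most $e^{-2z^2/(nB^2)}$ (Hoeffding [12]). The same bound holds for the upward deviation of a function of $n$ independent variables that changes by at most $B$ with each variable (McDiarmid [13]).

## III. Lower Bound

We begin with a bound that holds for every $\delta\le1/M$.

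**Theorem 1.** *Every $\delta$-correct algorithm satisfies*
$$\mathbb E[\tau]=\Omega\big(M(K+e^hL)\big).$$
*This holds even if the algorithm is told $K$, $p$ and $q$.*

Theorem 1 is proved in Appendix A-A. The idea is that the rescaled counts $N_{ij}$ form a weighted graph that must certify the true clustering. The observer can list all clusterings that this graph certifies, so it suffices to show that a light graph certifies few of them. To this end, define
$$\phi(u)=\sum_{k\ge0}2^{-k-1}\ln(1+2^ku),\qquad u\ge0 .$$
This function is continuous, increasing and concave, and $\phi(0)=0$. Since $1+u\le1+2^ku\le2^k(1+u)$,
$$\ln(1+u)\le\phi(u)\le\ln(1+u)+\ln2. \tag{1}$$

**Theorem 2.** *Fix weights $w$, numbers $b_1,\dots,b_M\ge0$ and an integer $s\ge1$, and put $b(S)=\sum_{i\in S}b_i$. Call $c\in[K]^M$ admissible if*

1. *each item $i$ has total weight at most $b_i$ to items with other labels, and*
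2. *each pure set $S$ with $|S|\le s$ has $\kappa_c(S)\ge1$ or $b(S)\ge K-1$.*

*The number of admissible labelings is at most*
$$K^{M/s}\exp\Big(\sum_i\phi(b_i)\Big).$$

Appendix A-B contains the proof. For example, suppose that every weighted degree is at most $D$, where $D\ge1$. Taking $b_i=D-1$ shows that at most $K^{M/s}(2D)^M$ labelings have all clusters of size greater than $s$ and of minimum cut at least $1$.

**Remark 1.** Single-item conditions would not suffice. A perfect matching with unit weights has all degrees equal to $1$, yet $K^{M/2}$ labelings satisfy $\kappa_c(\{i\})\ge1$ for every $i$. The exponential law depends on splits of growing size.

At high confidence, the same count gives explicit constants.

**Theorem 3.** *In the high-confidence regime, every $\delta$-correct algorithm satisfies the following.*

*(a) We have $x\ge1-o(1)$ and $h\le\phi\big((x-1)_+\big)+o(1)$. In particular, $x\ge(1-o(1))\,e^h/2$, and $x\to1$ forces $h\to0$.*

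*(b) If the algorithm is diffuse, then $x\ge(1-o(1))\,e^h$.*

*(c) If $K$ is fixed and $h\to\ln K$, then $x\ge K-o(1)$.*

The proof is in Appendix A-C. The log leaks $R=\ln K-h$ nats per item, so part (a) reads $x\ge(1-o(1))K/(2e^{R})$. The saving over the cost $K$ is therefore at most a factor $(2+o(1))e^R$.

Under differential privacy there is no such tradeoff, even with a very large privacy parameter.

**Proposition 1.** *Suppose that a $\delta$-correct algorithm satisfies $\mathbb P_c(X\in E)\le e^{\varepsilon}\,\mathbb P_{c'}(X\in E)+\beta$ for all sets $E$ and all $c,c'\in[K]^M$ that differ in one label. If $\varepsilon=o(L)$ and $\beta=o(1)$, then $x\ge(1-o(1))K$.*

This is shown in Appendix A-D.

## IV. Matching the Lower Bound Up to a Constant

We give two algorithms. Each takes an integer $g\ge1$ and aims to hide every item's label among $g$ candidates. Both run in time polynomial in $M$ and the number of queries.

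### A. A Common Seed Stage

The test $\mathrm{Sign}(i,j)$ queries $(i,j)$ until the mean $\hat\mu_n$ of the $n$ answers satisfies
$$|\hat\mu_n-\tfrac12|>\sqrt{\frac{10L+2\ln(2n)}{2n}},$$
and reports "same" if $\hat\mu_n>1/2$. The routine *Fallback* runs Sign afresh on all pairs, outputs the components of the "same" graph, and stops.

Put $M_0=\lceil M^{1/3}\rceil$ and $\xi=M^{-1/4}$. Both algorithms begin as follows.

1. Run Sign on all pairs of the first $M_0$ items, called the *seed*. Call Fallback unless the reports form an equivalence relation with at least one "same" pair and one "different" pair.
2. Choose representatives $u_1,\dots,u_k$ of the classes, and replace $g$ by $\min\{g,k\}$.
3. Query one "same" pair and one "different" pair $\lceil5\sqrt M L\rceil$ times each, obtaining means $\hat p$ and $\hat q$. Set $\underline p=\hat p-\xi$ and $\bar q=\hat q+\xi$. Call Fallback unless $\underline p\ge\frac12+\xi$ and $\bar q\le\frac12-\xi$.

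### B. An Order-Optimal Algorithm: Decoy

Put $\rho=g/k$ and $t=2\lceil5L/(1-2\bar q)^2\rceil$. A *run* on $(i,u_a)$ flips a coin that shows heads with probability $\rho$, and then queries the pair $t$ times. On tails, the run is aborted as soon as zeros outnumber ones. The run *succeeds* if zeros never outnumber ones. Heads thus makes a wrong representative look like the right one in the log.

An *attempt* for item $i$ consists of one run against each representative. For each item outside the seed, $\mathrm{Decoy}(g)$ makes up to $M$ attempts. After the first attempt containing a successful run, it assigns the item to the representative of such a run. If any item is unassigned at the end, it calls Fallback.

**Theorem 4.** *For $g\in[K]$, $\mathrm{Decoy}(g)$ is $\delta$-correct and satisfies*
$$\mathbb E[\tau]=O\big(M(K+gL)\big),\qquad h\ge\ln g-O(1).$$
*For $g=K$, it satisfies $h\ge\ln K-o(1)$.*

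The proof is in Appendix B-B. Taking $g=\min\{K,\lceil Ce^{h_0}\rceil\}$ for a large constant $C$ and applying Theorem 1 gives our main result.

**Corollary 1.** *Fix $\epsilon>0$. For $0\le h_0\le\ln K-\epsilon$, the least expected number of queries of a $\delta$-correct algorithm with equivocation at least $h_0$ is*
$$\Theta\big(M(K+e^{h_0}\ln(1/\delta))\big).$$

When $K\gg L$, the first $\ln(K/L)$ nats per item cost only a constant factor. When $L\ge K$, the cost is exponential in $h_0$ from the start.

### C. A High-Confidence Algorithm: Block

To obtain a good constant, we let almost every query serve both of its items. Put
$$\lambda=\min\Big\{\ln M,\sqrt{\tfrac{L}{k\ln M}}\Big\},\quad r=\lceil k\lambda\rceil,\quad \zeta=\min\{\tfrac12,\lambda^{-1/3}\},\quad \theta=\underline p-\zeta(\underline p-\bar q),$$
$$t_1=\Big\lceil\frac{20\ln M}{\min\{2\underline p-1,\,1-2\bar q\}^2}\Big\rceil,\qquad t_2=\Big\lceil\frac{L+1}{r\,\mathrm{kl}(\theta,\bar q)}\Big\rceil .$$
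After the seed stage, $\mathrm{Block}(g)$ proceeds as follows.

1. *Guess.* Query each non-seed item $t_1$ times against every representative. Its guess is the index of the representative that gave the most ones.
2. *Form blocks.* Let $n_{\min}$ be the smallest number of items receiving any one of the $k$ guesses, and put $m=\lfloor n_{\min}/(gr)\rfloor$. For each $a\in[k]$, form $m$ *blocks of type $a$*. Each contains $r$ items of each guess $a,\dots,a+g-1 \pmod k$, drawn uniformly without replacement. The $r$ items of a block with a common guess form a *cell*. Unused non-seed items are *leftovers*.
3. *Verify.* Take all pairs inside a block, together with all pairs of a blocked item and a representative. Query each $t_2$ times, in one global lexicographic order. A cell $F$ with guess $a$ *passes* if every pair in $F\cup\{u_a\}$ has mean at least $\theta$ in this step. Then run Sign on each leftover and its guessed representative.
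4. *Output.* If all cells pass and all these tests report "same", output the guessed clustering. Otherwise call Fallback.

**Theorem 5.** *For $g\in[K]$, $\mathrm{Block}(g)$ is $\delta$-correct. In the high-confidence regime it is diffuse and satisfies*
$$x\le(1+o(1))\,g,\qquad h\ge\ln g-o(1).$$
*If also $K$ is fixed, then every estimator $\tilde c(X)\in[K]^M$ satisfies*
$$\max_\sigma\frac1M\big|\{i:\sigma(\tilde c_i)=c_i\}\big|\to\frac1K\quad\text{in probability}, \tag{2}$$
*where $\sigma$ ranges over permutations of $[K]$.*

The proof is in Appendix B-C.

**Remark 2.** Fix $K$ and consider algorithms that attain $D^*(C)^{-1}$ on every instance as $\delta\to0$. By [2, Theorem 1], they are asymptotically no slower than $\mathrm{Block}(1)$. Hence $x\to1$ as $\delta\to0$ and then $M\to\infty$, and Theorem 3(a) gives $h\to0$. Every such algorithm discloses almost all of the entropy of the clustering.

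Yet $\mathrm{Block}(1)$ has the same first-order cost and satisfies (2). Its log reveals the cells, which carry almost all of the entropy, but not which cells belong together.

### D. On the Suboptimality Gap of Block

At high confidence and normalized cost $g+o(g)$, the best equivocation lies between $\ln g-o(1)$ and $\phi(g-1)+o(1)$. By (1), the gap is at most one bit per item. Likewise, equivocation $\ln g-o(1)$ costs between $g/2$ and $g$ to first order.

By Theorem 3, the value $g$ is exact among diffuse algorithms. It is exact among all algorithms when $g=1$, and when $g=K$ is fixed. In the remaining cases we have not determined whether concentrating queries on few pairs saves any of the factor two. The obstacle is sparse certificates: a cycle with weights $1/2$ certifies a cluster, and a vertex of degree $g$ can have $2g$ neighbors of that weight.

## V. Conclusion and Future Research

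The adaptivity that makes active clustering efficient also discloses the clustering through the queried pairs. We determined the order of the cost of concealment for all $\delta\le1/M$, and located the tradeoff within one bit per item at high confidence. The converse is driven by the split alternatives of [2], which force the query graph to be well connected inside each cluster.

We conjecture that Theorem 3(b) holds without diffuseness. Unequal cluster probabilities remain open. So does the case of many small clusters, where the queries needed to exclude merges might also serve as decoys.

## Appendix A: Proofs of Results in Section III

We pass from counting to entropy with the following fact.

**Lemma 1.** *Let $\mathcal L(X)\subseteq[K]^M$ have at most $e^{F(X)}$ elements, where $F\ge0$. If $\mathbb P(c\notin\mathcal L(X))=o(1/\ln K)$, then $h\le\mathbb E[F]/M+o(1)$.*

*Proof.* Conditioning on whether $c\in\mathcal L(X)$ gives $H(c\mid X)\le\ln2+\mathbb E[F]+\mathbb P(c\notin\mathcal L(X))\,M\ln K$. ∎

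We may assume $\mathbb E[\tau]<\infty$. By the Chernoff bound, all $K$ clusters have more than $M/(2K)$ items, except with probability at most $Ke^{-M/(8K)}$.

### A. Proof of Theorem 1

*The term $Me^hL$.* Let $\pi$ be the posterior on partitions given the answers and the algorithm's coins. Let $\Pi$ be its value at the true partition, and let $\hat P$ be the output. Then
$$\mathbb E[\Pi]=\mathbb E\sum_P\pi(P)^2\ge\mathbb E\big[\pi(\hat P)^2\big]\ge(1-\delta)^2 .$$
By Markov's inequality, $\Pi\ge1-\sqrt\delta$ except with probability at most $2\sqrt\delta$. Put $s=\lfloor M/(2K)\rfloor$. Let $\mathcal G$ be the event that $\Pi\ge1-\sqrt\delta$ and all $K$ clusters have more than $s$ items. Then $\mathbb P(\mathcal G^c)=o(1/\ln K)$.

On $\mathcal G$, take a pure set $S\subseteq V_a$ with $|S|\le s$ and a label $a'\ne a$. Moving $S$ to $V_{a'}$ gives a different partition with $K$ clusters, and hence with the same prior probability. The likelihood ratio of the truth to this partition is therefore at least $(1-\sqrt\delta)/\sqrt\delta\ge e^{L/3}$. It is also at most $\exp\big(\ell[N(S,V_a\setminus S)+N(S,V_{a'})]\big)$. With $w=6\ell N/L$, we obtain
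$$\kappa_c(S)+w(S,V_{a'})\ge2. \tag{3}$$

If $\kappa_c(S)<1$, summing (3) over $a'$ gives $\sum_{i\in S}\deg(i)\ge K-1$. Thus $c$ is admissible on $\mathcal G$, with $b_i=\deg(i)$.

The expected average degree is $y=12\ell\,\mathbb E[\tau]/(ML)$. Applying (3) to singletons gives $y\ge2\mathbb P(\mathcal G)\ge1$. Theorem 2, Lemma 1, Jensen's inequality and (1) now give
$$h\le\phi(y)+\frac{\ln K}{s}+o(1)\le\ln(4y)+o(1).$$
Hence $\mathbb E[\tau]=\Omega(Me^hL)$.

*The term $MK$.* Fix an item $i$ and the labels of all other items. Assume that these use all $K$ labels, which has probability $1-o(1)$. Write $\mathbb P_a$ for the law when $c_i=a$, and $E_a$ for the event that $i$ is queried against an item of label $a$.

The laws $\mathbb P_a$ and $\mathbb P_{a'}$ agree up to the choice of the first query of $i$ against label $a$ or $a'$. By correctness, there is no such query with probability at most $2\delta$. Considering which of the two labels that query involves, we get
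$$\mathbb P_a(E_{a'})+\mathbb P_{a'}(E_a)\ge1-2\delta .$$
Sum over unordered pairs $\{a,a'\}$ and divide by $K$. This shows that $i$ takes part in at least $(1-2\delta)(K-1)/2$ queries in expectation. Summing over $i$ gives $\mathbb E[\tau]\ge(1-o(1))M(K-1)/4$.

Both parts used correctness only on $[K]^M$ and at the true $(p,q)$. ∎

### B. Proof of Theorem 2

Shifting the index of summation gives $\phi(2u)=2\phi(u)-\ln(1+u)$. For $u\le v$, concavity gives $\phi(u+v)-\phi(v)\le\phi(2u)-\phi(u)$. Hence
$$\ln(1+u)+\phi(u+v)\le\phi(u)+\phi(v),\qquad0\le u\le v. \tag{4}$$

Call a nonempty set $A$ *closed* if $|A|>s$ or $b(A)\ge K-1$, and *open* otherwise. Define
$$\psi_0(A)=\phi(b(A))+\frac{|A|}{s}\ln K,\qquad \psi(A)=\begin{cases}\ln K,&A\text{ closed},\\ \psi_0(A),&A\text{ open}.\end{cases}$$
By (1), $\phi(K-1)\ge\ln K$, so $\psi\le\psi_0$.

For a partition $\mathcal A$ of $[M]$, let $n(\mathcal A)$ count the admissible labelings that are constant on each part. We prove by induction on the number of parts that
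$$n(\mathcal A)\le\exp\sum_{A\in\mathcal A}\psi(A). \tag{5}$$
The theorem follows by applying (5) to the partition into singletons.

If $n(\mathcal A)=0$ or all parts are closed, (5) is immediate. Otherwise, let $A$ be an open part with the smallest value of $b(A)$, and put $W=w(A,[M]\setminus A)$. Every counted labeling $c$ has $\kappa_c(A)\ge1$ and $W-\kappa_c(A)\le b(A)$. Hence $W>0$ and $\kappa_c(A)/W\ge1/(1+b(A))$.

Let $\mathcal A_{AB}$ be obtained from $\mathcal A$ by merging $A$ with another part $B$. Summing over the counted labelings gives
$$\frac{n(\mathcal A)}{1+b(A)}\le\sum_c\frac{\kappa_c(A)}{W}=\sum_{B\ne A}\frac{w(A,B)}{W}\,n(\mathcal A_{AB}).$$
The right side is an average, so some $B$ satisfies $n(\mathcal A)\le(1+b(A))\,n(\mathcal A_{AB})$. By induction, it remains to check that
$$\ln(1+b(A))+\psi(A\cup B)\le\psi(A)+\psi(B).$$
If $B$ is closed, so is $A\cup B$, and this follows from (1). If $B$ is open, then $b(A)\le b(B)$, and it follows from (4) and $\psi\le\psi_0$. ∎

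### C. Proof of Theorem 3

**Lemma 2.** *For $\eta\in(0,1)$, put*
$$w=\frac{dN}{(1-\eta)L},\qquad \gamma=\min\Big\{\frac\eta2,\frac{\eta^2d}{8\ell^2}\Big\}.$$
*For every $\delta$-correct algorithm, every $c$, and every nonempty proper subset $S$ of a cluster, $\mathbb P_c(\kappa_c(S)<1)\le3\delta^\gamma$.*

*Proof.* Let $c'$ make $S$ a new cluster, and let $\Lambda$ be the log-likelihood ratio of $c$ to $c'$ at stopping. Only answers between $S$ and the rest of its cluster contribute to $\Lambda$. Under $c$, we may draw their contributions in advance as an i.i.d. sequence in $[-\ell,\ell]$ with mean $d$.

If $\kappa_c(S)<1$, fewer than $(1-\eta)L/d$ terms are used. If also $\Lambda>(1-\eta/2)L$, then a centered partial sum of at most that length exceeds $\eta L/2$. By Hoeffding's inequality, this has probability at most $\exp(-\eta^2dL/(8\ell^2))$.

By change of measure, the event that $\Lambda\le(1-\eta/2)L$ and the output is the partition of $c$ has probability at most $e^{(1-\eta/2)L}\delta=\delta^{\eta/2}$. Finally, the output is wrong with probability at most $\delta$. Adding the three bounds proves the lemma. ∎

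Take $\eta=(K\ln M/L)^{1/3}$. Then $\eta\to0$ and $\gamma L/(K\ln M)\to\infty$. Put
$$s=\Big\lfloor\min\Big\{\frac{\gamma L}{2\ln M},\frac M{2K}\Big\}\Big\rfloor,$$
so that $s/K\to\infty$. There are at most $M^s\le\delta^{-\gamma/2}$ nonempty sets of size at most $s$.

Let $\mathcal G$ be the event that all clusters have more than $s$ items and all pure sets of size at most $s$ have $\kappa_c(S)\ge1$. By Lemma 2 and a union bound, $\mathbb P(\mathcal G^c)=o(1/M)$. The expected average degree is $y=x/(1-\eta)$. On $\mathcal G$ every degree is at least $1$, so
$$y\ge1-o(1),\qquad \frac1M\,\mathbb E\sum_i\max\{1,\deg(i)\}\le y+o(1). \tag{6}$$

*Part (a).* On $\mathcal G$, the labeling $c$ is admissible with $b_i=(\deg(i)-1)_+$. Theorem 2, Lemma 1, Jensen's inequality and (6) give $h\le\phi(y-1+o(1))+o(1)$.

With $u=(x-1)_+$, the argument of $\phi$ is at most $(1+\epsilon)u+\epsilon$ for some $\epsilon\to0$. Subadditivity of $\phi$ and a termwise comparison give
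$$\phi\big((1+\epsilon)u+\epsilon\big)\le\phi(u)+\ln(1+\epsilon)+\phi(\epsilon)=\phi(u)+o(1).$$
The stated consequences follow from (1) and the continuity of $\phi$ at $0$.

*Part (b).* Let $\mathcal L'(X)$ be the set of labelings with $\kappa_c(\{i\})\ge1$ for all $i$. It contains the truth on $\mathcal G$. Put $\omega'=d\omega/(1-\eta)$ and $z=\sqrt{(\ln K)/\omega'}$. Let $J$ be the set of items incident to a weight greater than $\omega'$, so that $\mathbb E|J|\le\omega M$.

Assume $\mathcal L'\neq\emptyset$, and let $n'(\mathcal A)$ count its members that are constant on the parts of $\mathcal A$. Start from singletons and visit each item $i$ once. Skip $i$ if $i\in J$ or if its current part $A$ has more than $z$ items.

Otherwise, under every counted labeling, $i$ has weight at least $1-z\omega'$ to items of its own label outside $A$. Averaging as in the proof of Theorem 2 gives a part $B$ with
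$$n'(\mathcal A)\le\frac{\deg(i)}{1-z\omega'}\,n'(\mathcal A_{AB}).$$
Merge $A$ with $B$ and continue.

A final part of size $j$ arose from $j-1$ merges, each initiated by a different member. It therefore contains a skipped item, so it meets $J$ or has more than $z$ items. At most $|J|+M/z$ parts remain, and
$$|\mathcal L'|\le K^{|J|+M/z}\,(1-z\omega')^{-M}\prod_i\max\{1,\deg(i)\}.$$
Both $z\omega'$ and $(\ln K)/z$ equal $\sqrt{\omega'\ln K}=o(1)$. Lemma 1, Jensen's inequality and (6) give $h\le\ln x+o(1)$.

*Part (c).* Fix $\epsilon\in(0,1)$, and now let $J=\{i:\deg(i)\le(1-\epsilon)K\}$. For fixed $w$, draw a fresh uniform labeling $c'$ and condition on its values outside $J$.

The sum $\sum_{i\in J}\kappa_{c'}(\{i\})$ has mean at most $(1-\epsilon)|J|$, and changes by at most $2K$ when one label in $J$ changes. It is at least $|J|$ when $c'\in\mathcal L'$. By McDiarmid's inequality,
$$|\mathcal L'|\le K^M\exp\big(-\epsilon^2|J|/(2K^2)\big).$$
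If $h\to\ln K$, Lemma 1 forces $\mathbb E|J|=o(M)$. Hence $y\ge(1-\epsilon)K-o(1)$, and $\epsilon$ was arbitrary. ∎

### D. Proof of Proposition 1

Fix $\eta$ and take $w$ and $\gamma$ from Lemma 2. Let $c$ use each label at least twice, which has probability $1-o(1)$. Fix an item $i$ and a label $a$, and let $c'$ be $c$ with $c_i$ set to $a$.

The event $w(\{i\},V_a\setminus\{i\})<1$ is determined by $X$, and has probability at most $3\delta^\gamma$ under $c'$. Under $c$ its probability is therefore at most $3e^\varepsilon\delta^\gamma+\beta=o(1)$. Summing over $a$ gives $\mathbb E_c\deg(i)\ge(1-o(1))K$. Thus $x\ge(1-\eta-o(1))K$ for every $\eta$. ∎

## Appendix B: Proofs of Results in Section IV

### A. Analysis of the Seed Stage

On any instance, Sign stops almost surely. By Hoeffding's inequality, it errs with probability at most $\sum_n e^{-10L}(2n)^{-2}\le\delta^{10}$. At the fixed parameters $(p,q)$, its threshold falls below half the gap to $1/2$ after $O(L)$ queries, so its expected cost is $O(L)$. Fallback therefore errs with probability at most $\delta^8$ and has expected cost $O(M^2L)$.

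Call the seed *valid* if its Sign reports are correct and the means $\hat p,\hat q$, if computed, are within $\xi$ of the parameters. Each mean misses with probability at most $2\delta^{10}$. On every instance, the seed is thus valid with probability at least $1-\delta^8$.

Call the seed *complete* if it is valid and contains all $K$ labels. Under the uniform prior, this fails with probability at most
$$\delta^8+Ke^{-M^{1/12}}=O(M^{-8}).$$
Since $M_0>K\ge2$, a complete seed does not call Fallback. It gives $k=K$, $p-2\xi\le\underline p\le p$ and $q\le\bar q\le q+2\xi$.

The seed stage has expected cost $O(M^{2/3}L)$. The check in its last step ensures that $t$, $t_1$ and $t_2$ are always $O(\sqrt M L)$. From any point on, the expected remaining cost of either algorithm is thus $O(M^3L)$. The failure events of probability $O(M^{-5})$ considered below therefore add $o(L)$ to $\mathbb E[\tau]$.

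### B. Proof of Theorem 4

*Correctness.* Take any instance and a valid seed. A run against a wrong representative succeeds only if at least half of its $t$ answers are ones. This has probability at most $e^{-2t(1/2-\bar q)^2}\le\delta^5$. There are at most $M^3$ runs, so the total error probability is at most $\delta^2+2\delta^8\le\delta$.

*Cost.* Condition on a complete seed, so that $t=O(L)$. By the gambler's ruin formula, the run against the right representative succeeds with probability $\alpha\ge\alpha_0:=(2p-1)/p$. An item needs at most $1/\alpha$ attempts in expectation, and Fallback has probability at most $M(1-\alpha_0)^M$.

A run against a wrong representative has expected length at most $\rho t+1/(1-2q)$. By Wald's identity, an item costs at most
$$\frac1{\alpha_0}\Big(t+gt+\frac K{1-2q}\Big)=O(K+gL).$$

*Equivocation.* Let $\Sigma$ consist of the seed's labels and transcript, and condition on a complete value of $\Sigma$. Let $R_i$ record, for each attempt of item $i$, the $K$ run lengths and a flag indicating success. The pairs $(c_i,R_i)$ are independent over non-seed items.

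Let $\nu_p$ and $\nu_q$ be the laws of the length of a run against the right and a wrong representative. Aborts occur at odd times and $t$ is even, so $\nu_p(t)\le\alpha+\rho$ and $\nu_q(t)\ge\rho$. For $n<t$, we have $\nu_p(n)\le e^{\ell n}\nu_q(n)$ and $\nu_p(n)\le e^{-2n(p-1/2)^2}$. Therefore
$$\mathrm{KL}(\nu_p\|\nu_q)\le(\alpha+\rho)\ln\frac1\rho+\sum_{n\ge1}\ell n\,e^{-2n(p-1/2)^2}\le\alpha\ln\frac1\rho+O(1).$$

Let $Q$ be the law of a record whose lengths are i.i.d. with law $\nu_q$ and whose flags are independent fair coins, with the same stopping rule. Mutual information is at most the average divergence from any fixed law. The chain rule thus gives
$$I(c_i;R_i)\le\frac{\mathrm{KL}(\nu_p\|\nu_q)+\ln2}{\alpha}\le\ln\frac Kg+O(1).$$
If $g=K$, all lengths equal $t$ and the law of the flags does not depend on $c_i$, so $I(c_i;R_i)=0$.

Write $R=(R_i)_i$. The event that the seed is complete and Fallback is not called is determined by $(\Sigma,R)$, and has probability $1-O(M^{-8})$. On this event, $X$ is a function of $(\Sigma,R)$. Hence
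$$H(c\mid X)\ge H(c\mid X,\Sigma,R)\ge H(c\mid\Sigma,R)-o(1).$$
Each of the $M-M_0$ non-seed items contributes $\ln K-I(c_i;R_i)$ given a complete seed, and $M_0\ln K=o(M)$. Both claims follow. ∎

### C. Proof of Theorem 5

*Correctness.* Take any instance, and condition on a valid seed and on Steps 1 and 2. Suppose that some cell $F$ with guess $a$ contains $j\ge1$ items outside the cluster of $u_a$, and fix one such cell. Then $F\cup\{u_a\}$ contains at least $j(r+1-j)\ge r$ pairs from different clusters. By the Chernoff bound and independence, this cell passes with probability at most
$$e^{-rt_2\,\mathrm{kl}(\theta,\bar q)}\le\delta/e .$$
Any other error requires an invalid seed or a wrong Sign report. The total error probability is at most $\delta/e+3\delta^8\le\delta$.

*The typical run.* Assume the high-confidence regime and a complete seed. Then $\lambda\to\infty$ and $L\ge\lambda^2K\ln M$. It follows that $r/K\to\infty$, $\theta\to p$, and
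$$t_2=(1+o(1))\frac{L}{rd}=\Omega(\lambda\ln M).$$
We use Hoeffding's inequality three times.

- Each mean in Step 1 is on the correct side of $1/2$, except with probability at most $M^{-10}$.
- A same-cluster pair in Step 3 has mean below $\theta$ with probability at most $e^{-\Omega(t_2\zeta^2)}=e^{-\Omega(\lambda^{1/3}\ln M)}$.
- Every label occurs at least $(M-M_0)/K-\sqrt M\ln M$ times outside the seed, except with probability at most $Ke^{-2\ln^2M}$.

When the guesses are right and the last bound holds, the number of leftovers is at most $K\sqrt M\ln M+Kgr=O(M^{3/4}\ln M)$. Let $\mathcal G$ be the event that the seed is complete, all guesses are right, the label counts satisfy that bound, and Fallback is not called. Then $\mathbb P(\mathcal G^c)=O(M^{-8})$.

*Cost and diffuseness.* Step 1 costs $O(MK\ln M)=o(ML)$, and the leftovers cost $o(ML)$ in expectation. The remaining cost per blocked item is
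$$t_2\Big(\frac{gr-1}2+K\Big)=(1+o(1))\frac{gL}{2d},$$
so $x\le(1+o(1))g$. On $\mathcal G$, all but $O(M^{3/4}\ln M)$ items are blocked. Every pair containing a blocked item is queried at most $t_1+t_2=o(L/K)$ times. Hence the algorithm is diffuse.

*Equivocation.* Let $Z$ consist of the seed's labels and transcript, the unordered collection of blocks without their types, and the labels and test lengths of the leftovers. On $\mathcal G$, the log $X$ is a function of $Z$.

Consider any assignment of types to the blocks, with $m$ blocks of each type, together with any labeling consistent with these types. All such choices have the same prior probability and the same label counts. They therefore give the same probability to the guesses being right, to these blocks being drawn, and to all cells passing.

Given $\mathcal G$ and $Z$, the types are thus uniformly arranged. Given also the types, the blocks are labeled independently and uniformly, each in one of $(gr)!/(r!)^g$ ways. The bounds $n!\ge(n/e)^n$ and $r!\le er(r/e)^r$ give
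$$\frac1{gr}\ln\frac{(gr)!}{(r!)^g}\ge\ln g-\frac{1+\ln r}{r}.$$
Since $H(c\mid X)\ge H(c\mid X,Z,\mathbf 1_{\mathcal G})$ and the fraction of unblocked items is $o(1/\ln K)$, we obtain $h\ge\ln g-o(1)$.

*Reconstruction.* Let $K$ be fixed, so that $m\to\infty$ on $\mathcal G$. Given $\mathcal G$ and $Z$, the estimate $\tilde c$ is fixed and each blocked item has a uniform label. The types of two distinct blocks are within total variation $O(1/m)$ of being independent. At most a fraction $1/m$ of the pairs of blocked items share a block.

For each $\sigma$, the fraction of blocked items with $\sigma(\tilde c_i)=c_i$ therefore has mean $1/K$ and variance $O(1/m)$. Chebyshev's inequality and a union bound over the $K!$ permutations give (2). ∎

## References

[1] A. Mazumdar and B. Saha, "Clustering with noisy queries," in *Proc. NeurIPS*, 2017.

[2] R. S. Y. Teo, P. N. Karthik, R. K. Vinayak, and V. Y. F. Tan, "Almost asymptotically optimal active clustering through pairwise observations," arXiv:2602.05690, 2026.

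[3] J. Xia and Z. Huang, "Optimal clustering with noisy queries via multi-armed bandit," in *Proc. ICML*, 2022.

[4] Y. Chen, R. K. Vinayak, and B. Hassibi, "Crowdsourced clustering via active querying: Practical algorithm with theoretical guarantees," in *Proc. AAAI HCOMP*, 2023.

[5] J. N. Tsitsiklis, K. Xu, and Z. Xu, "Private sequential learning," *Operations Research*, 2021.

[6] K. Xu, "Query complexity of Bayesian private learning," in *Proc. NeurIPS*, 2018.

[7] J. Xu, K. Xu, and D. Yang, "Optimal query complexity for private sequential learning against eavesdropping," arXiv:1909.09836.

[8] M.-C. Chang and M. R. Bloch, "Evasive active hypothesis testing," *IEEE J. Sel. Areas Inf. Theory*, 2021.

[9] I. P. Fellegi and A. B. Sunter, "A theory for record linkage," *J. Amer. Statist. Assoc.*, 1969.

[10] X. He, A. Machanavajjhala, C. Flynn, and D. Srivastava, "Composing differential privacy and secure computation: A case study on scaling private record linkage," in *Proc. ACM CCS*, 2017.

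[11] D. R. Karger and C. Stein, "A new approach to the minimum cut problem," *J. ACM*, 1996.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[13] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.
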